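\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts}

\def\vep{\varepsilon}
\def\R{\mathbb{R}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{\bf Global reduced-order observers for a robotic manipulator: one extra state is sufficient and sometimes necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies velocity estimation for a rigid manipulator with $n$ joints and known dynamics, from exact positions and torques and with no bound on speed or torque. We give a smooth, explicit observer of order $n+1$ whose error decays exponentially from every initial state of the robot and of the observer. The rate is arbitrary, and the overshoot in the kinetic-energy norm is as close to one as desired. Among time-invariant $C^1$ observers defined on a whole Euclidean space, this order cannot be lowered in general. Fewer than $n$ states never give global convergence and, for every $n\geq2$, neither do $n$ states for an open set of inertia matrices in the absence of friction. For serial revolute arms the need for the extra state first appears with three joints. Two states give global exponential stability with any rate for every two-joint arm, whereas an open family of three-joint arms needs four states for any rate above the largest friction rate.
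\end{abstract}

\section{Introduction}
Encoders tell a robot controller where the joints are, but not how fast they move. A reduced-order observer recovers the missing velocity from the dynamic model without estimating the position a second time. For a linear mechanical system with $n$ degrees of freedom this takes $n$ states and works from every initial condition. For a manipulator the Coriolis forces are quadratic in the unknown velocity, and it is natural to ask how many states the same guarantee then requires.

The classical designs of full order \cite{nicosia} and of reduced order \cite{erlic,khelfi} are local or semiglobal. Our starting point is the observer of order $n$ by Cristofaro and De Luca \cite[Theorem 3.1]{cdl}, which is locally exponentially stable under a known speed bound. The same paper dispenses with the knowledge of the bound by switching the gain through a logic state, and the result remains local. Global convergence is available with $2n$ states under a speed bound \cite{celani}. It is available with $n$ states for special models, such as geodesic motion on simply connected manifolds of nonpositive curvature \cite{bonnabel} and certain systems that become linear in the momenta after a change of coordinates \cite{venkatraman}. For general mechanical systems, global exponential convergence was obtained by Astolfi, Ortega and Venkatraman \cite{aov} with $3n+1$ states. Later versions of their design \cite{stamnes,romero} are explicit or adaptive, and still attach vector-valued filters and a scaling factor to an $n$-dimensional core. Global observer-controller pairs are given in \cite{borhaug,malagari}.

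In this paper we first add one scalar differential equation to the observer of \cite{cdl}. The result is a smooth observer of order $n+1$ that needs no speed bound and satisfies, in the kinetic-energy norm,
$$
\|\vep(t)\|_{q(t)}\leq\Gamma e^{-\varrho t}\|\vep(0)\|_{q(0)}
$$
for all motions and all initial states. Here $\vep$ is the velocity error, and $\varrho>0$ and $\Gamma>1$ are chosen freely. Gains driven by a Riccati-like equation go back to \cite{praly}. Letting the gain follow a filtered estimate, and absorbing the mismatch in a scaling of the error, is the method of \cite{aov,stamnes}. What is new here is that the scaling is a bounded function of the gain itself, so that it needs no state and the overshoot is uniform.

We then prove that the extra state is unavoidable in general, for time-invariant $C^1$ observers defined on a whole Euclidean space. The state of any globally convergent observer of order $n$ can be frozen by a position feedback, while some robots can keep moving at high speed in a bounded region under any such feedback. Without friction this rules out global convergence with $n$ states for an open set of inertia matrices in each dimension $n\geq2$. With friction it rules out every exponential rate above the largest friction rate, and this second conclusion also holds for an open family of serial arms with three revolute joints. Hiding a large state behind a bounded output is an idea used against output feedback in \cite{mazenc}, and geodesic obstructions to observers of a prescribed Riemannian form appear in \cite{sanfelice}. Our bounds assume no form for the observer and no Lyapunov function. We know of no earlier observer of order $n+1$ with the above estimate, nor of a matching lower bound.

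Section~\ref{sec:setup} fixes the model and the class of observers. Section~\ref{sec:observer} contains the design and Section~\ref{sec:lower} the lower bounds. Serial arms with two and three joints are examined in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} discusses what remains open. Each statement is placed after the derivation that proves it.

\section{Manipulator and observer setup}\label{sec:setup}
We consider the model of \cite{cdl},
\begin{equation}\label{eq:robot}
M(q)\ddot q+C(q,\dot q)\dot q+F\dot q+g(q)=\tau,\qquad q,\tau\in\R^n,
\end{equation}
with output $y=q$ and unmeasured velocity $x_2=\dot q$. Revolute angles are thus not reduced modulo $2\pi$. The following standard hypotheses are in force throughout.

\begin{ass}\label{ass:model}
The maps $M$, $C$, $g$ are smooth and known, and:
\begin{itemize}
\item $M(q)$ is symmetric and $M_1\preceq M(q)\preceq M_2$ for constant $M_1,M_2\succ0$;
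\item $C$ is built from the Christoffel symbols of $M$, so that $\dot M-2C$ is skew symmetric and $C(q,u)w=C(q,w)u$; moreover $\|C(q,u)\|\leq c_0(q)\|u\|$ with $c_0$ bounded;
\item $F$ is constant, known and positive semi-definite.
\end{itemize}
\end{ass}

We write $\|v\|_q=\sqrt{v^TM(q)v}$ and set
\begin{equation}\label{eq:constants}
c=\sup_{q}\frac{c_0(q)}{\lambda_{\min}(M(q))},\qquad
\mu=\sup_{q,\ v\neq0}\frac{v^TFv}{\|v\|_q^2}.
\end{equation}
The number $\mu$ is the \emph{largest friction rate}; it vanishes when $F=0$.

A \emph{motion} is a solution of (\ref{eq:robot}) on $[0,\infty)$ under a piecewise continuous, right-continuous torque. Since all joints are actuated, every $C^1$ and piecewise $C^2$ curve is a motion, and every solution on a compact interval can be prolonged to a motion. Solutions of $M\ddot q+C\dot q=0$ are called \emph{free motions}.

\begin{defn}\label{def:observer}
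An observer of order $m$ is a system
\begin{equation}\label{eq:general}
\dot\zeta=f(\zeta,y,\tau),\qquad \hat x_2=h(\zeta,y,\tau),
\end{equation}
with $f$ and $h$ of class $C^1$ on $\R^m\times\R^n\times\R^n$. It is \emph{globally convergent} if, for every motion and every $\zeta(0)\in\R^m$, the solution exists on $[0,\infty)$ and $\vep=x_2-\hat x_2$ tends to zero. It is \emph{globally exponentially stable} (GES), with rate $\varrho>0$ and overshoot $\Gamma$, if in addition all these solutions satisfy
$$
\|\vep(t)\|_{q(t)}\leq\Gamma e^{-\varrho t}\|\vep(0)\|_{q(0)},\qquad t\geq0.
$$
\end{defn}

\section{An observer with one extra state}\label{sec:observer}
We keep the output equation $\hat x_2=z+ky$ of \cite{cdl} and turn the scalar gain $k$ into a state. Choose $\varrho,a,\eta>0$, define
$$
\gamma(v)=\varrho+c\sqrt{\eta^2+\|v\|^2},
$$
and consider the system with state $(z,k)\in\R^n\times\R$ given by
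\begin{equation}\label{eq:observer}
\begin{aligned}
\hat x_2&=z+ky,\\
\dot k&=a(1+k^2)\big(\gamma(\hat x_2)-k\big),\\
M(y)\dot z&=\tau-C(y,\hat x_2)\hat x_2-F\hat x_2-g(y)-M(y)\big(k\hat x_2+\dot k\,y\big).
\end{aligned}
\end{equation}
In the last line $\dot k$ stands for the right-hand side of the second, so no signal is differentiated and (\ref{eq:observer}) is of the form (\ref{eq:general}).

The term $\dot k\,y$ cancels when $\hat x_2$ is differentiated. Since
$$C(y,x_2)x_2-C(y,\hat x_2)\hat x_2=C(y,x_2)\vep+C(y,\hat x_2)\vep,$$
the error obeys the same equation as for a constant gain:
$$
M(y)\dot\vep=-C(y,x_2)\vep-C(y,\hat x_2)\vep-F\vep-kM(y)\vep .
$$
As in \cite{nicosia,cdl}, take $V=\frac12\|\vep\|_y^2$. Skew symmetry removes the term containing $x_2$, and (\ref{eq:constants}) gives
\begin{equation}\label{eq:Vdot}
\begin{aligned}
\dot V&=-\vep^T\big(C(y,\hat x_2)+F+kM(y)\big)\vep\\
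&\leq2\big(c\|\hat x_2\|-k\big)V\leq-2\varrho V+2\big(\gamma(\hat x_2)-k\big)V .
\end{aligned}
\end{equation}
The gain may lag behind $\gamma(\hat x_2)$, so $V$ may increase. By the choice of the gain dynamics, however, the lag is the derivative of a bounded function:
$$
\gamma(\hat x_2)-k=\frac1a\,\frac{d}{dt}\arctan k .
$$
Hence $W=V\exp(-\frac2a\arctan k)$ satisfies $\dot W\leq-2\varrho W$. The arctangent varies by less than $\pi$, and therefore, as long as the solution exists,
\begin{equation}\label{eq:main}
\|\vep(t)\|_{q(t)}\leq e^{\pi/a}\,e^{-\varrho t}\,\|\vep(0)\|_{q(0)} .
\end{equation}

Suppose that the maximal interval of existence were bounded. On it $y$ and $x_2$ are bounded, and by (\ref{eq:main}) so are $\hat x_2$ and $\gamma(\hat x_2)$. As $\dot k$ has the sign of $\gamma(\hat x_2)-k$,
$$
\min\{k(0),\varrho\}\leq k(t)\leq\max\Big\{k(0),\ \sup_{s\leq t}\gamma(\hat x_2(s))\Big\}.
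$$
Then $k$ and $z=\hat x_2-ky$ are bounded as well, which contradicts maximality. Finally, $\dot k\leq-a(k-\gamma(\hat x_2))$ whenever $k\geq\gamma(\hat x_2)$, so that $\limsup k\leq\limsup\gamma(\hat x_2)$. Since $\vep\to0$, we have proved our first main result.

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass:model} hold and let $\varrho,a,\eta>0$. For every motion of (\ref{eq:robot}) and every $(z(0),k(0))\in\R^{n+1}$, the solution of (\ref{eq:observer}) exists for all $t\geq0$ and satisfies (\ref{eq:main}). Thus (\ref{eq:observer}) is a GES observer of order $n+1$ with rate $\varrho$ and overshoot $e^{\pi/a}$. If $\limsup_{t\to\infty}\|x_2(t)\|\leq\tilde v$, then
$$
\limsup_{t\to\infty}k(t)\leq\varrho+c(\tilde v+\eta).
$$
\end{thm}

\begin{rem}
For $F=0$ the gain prescribed in \cite[Theorem 3.1]{cdl} is $c(v_{\max}+\eta)$, where $v_{\max}$ is an a priori speed bound, and the guaranteed region of attraction is a ball of radius at most $\eta$. Here the gain is asymptotically no larger, up to the desired rate $\varrho$, and the region of attraction is the whole space.
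\end{rem}

\begin{rem}
The uniform bounds on $M$ and $c_0$ are not needed for (\ref{eq:main}). The proof is unchanged if $c$ is replaced in $\gamma$ by a smooth function $c(y)\geq c_0(y)/\lambda_{\min}(M(y))$.
\end{rem}

\begin{rem}
An unknown torque $\tau_d$ acting on the robot adds $\vep^T\tau_d$ to (\ref{eq:Vdot}). Integrating the resulting inequality for $\sqrt{2W}$ adds
$$e^{\pi/a}\varrho^{-1}\sup_{s\leq t}\|M(q(s))^{-1/2}\tau_d(s)\|$$
to the right-hand side of (\ref{eq:main}). This disturbance gain does not depend on the speed.
\end{rem}

\section{Necessity of the extra state}\label{sec:lower}
We use two classical topological facts \cite{deimling}. There is no continuous retraction of a closed ball onto its boundary. By Borsuk's theorem, a continuous odd map from a closed ball of $\R^n$ centered at the origin into $\R^n$, with no zero on the boundary, has odd Brouwer degree with respect to $0$.

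\subsection{Freezing an observer of order $n$}
Let (\ref{eq:general}) be globally convergent, with $m\leq n$. Fix $\zeta(0)=0$ and $\alpha>0$. Call a piece of motion on $[0,t_0]$ \emph{settled} if all of its prolongations satisfy $\|\vep(t)\|\leq\alpha$ for $t\geq t_0+1$. A settled piece exists. Otherwise every piece could be prolonged, by more than one time unit, past a new instant at which $\|\vep\|>\alpha$, and repeating this would produce a motion along which $\vep\not\to0$.

Fix a settled piece and $y\in\R^n$. For $v\in\R^n$, prolong the piece on $[t_0,t_0+1]$ by the cubic polynomial that matches its position and velocity at $t_0$ and ends at position $y$ with velocity $v$. Let $Z(v)\in\R^m$ be the observer state at $t_0+1$. The map $Z$ is continuous. Since the torque may jump to any value at $t_0+1$,
\begin{equation}\label{eq:almost}
\|h(Z(v),y,\tau)-v\|\leq\alpha\qquad\text{for all }v,\tau\in\R^n .
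\end{equation}

Regard $\R^m$ as a subspace of $\R^n$. We claim that $Z$ takes every value $\zeta\in\R^n$. By (\ref{eq:almost}) and the continuity of $h$, we have $\|Z(v)\|\to\infty$ as $\|v\|\to\infty$. Choose $R>2\alpha$ so large that the image of the sphere $\|v\|=R$ misses the segment from $\zeta$ to $Z(0)$. On the ball of radius $R$, the maps $Z-\zeta$ and $Z-Z(0)$ then have the same degree. The homotopy
$$
Z(v)-Z(-sv),\qquad0\leq s\leq1,
$$
has no zero on the sphere, because by (\ref{eq:almost}) a zero would give $(1+s)R\leq2\alpha$. It ends at an odd map. Hence $Z-\zeta$ has odd degree and vanishes somewhere. This proves the claim, and in particular $m=n$.

Now fix $(\zeta,y)$ and carry out this construction for each $\alpha>0$. We obtain velocities $v_\alpha$ such that position $y$, velocity $v_\alpha$ and observer state $\zeta$ are reached together, and the error is at most $\alpha$ from then on, whatever the torque. Letting $\alpha\to0$ in (\ref{eq:almost}) shows that $h$ does not depend on $\tau$ and that $v_\alpha\to h(\zeta,y)$. By continuous dependence on initial data, the solution that starts from $(y,h(\zeta,y),\zeta)$ under any constant torque has zero error for small $t$. Differentiating at the initial time gives
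$$
M(y)\left(\frac{\partial h}{\partial\zeta}f(\zeta,y,\tau)+\frac{\partial h}{\partial y}h\right)=\tau-C(y,h)h-Fh-g(y)
$$
for all $\zeta,y,\tau$. As $\tau$ varies, the right-hand side covers $\R^n$, so the square matrix $\partial h/\partial\zeta$ is invertible. It follows that $f$ is affine in $\tau$ with an invertible coefficient. The equation $f(0,y,\tau)=0$ therefore has a unique solution $\tau^\star(y)$, which is $C^1$ by the implicit function theorem. We record the outcome.

\begin{prop}\label{prop:freeze}
A globally convergent observer has order at least $n$. If its order is $n$, then $h$ does not depend on $\tau$, and there is a $C^1$ position feedback $\tau=\tau^\star(y)$ under which $\zeta\equiv0$ solves the observer equation, whatever the velocity of the robot.
\end{prop}

\subsection{Fast motions in a bounded region}
A frozen observer returns the estimate $h(0,q)$, which is bounded on bounded sets of positions. Meanwhile the robot obeys
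\begin{equation}\label{eq:closed}
M(q)\ddot q+C(q,\dot q)\dot q=G(q)-F\dot q
\end{equation}
with $G=\tau^\star-g$. Let $\sigma=\|\dot q\|_q$ be the speed. While $q$ remains in a compact set $\mathcal K$, the energy balance gives $-\mu\sigma-\bar G\leq\dot\sigma\leq\bar G$, where $\bar G=\max_{\mathcal K}\|M^{-1/2}G\|$. Thus
\begin{equation}\label{eq:speed}
\sigma(0)e^{-\mu t}-\bar Gt\leq\sigma(t)\leq\sigma(0)+\bar Gt .
\end{equation}

\begin{defn}
The manipulator is \emph{trapping} if, for every $C^1$ map $G$ and every $T>0$, there is a compact set $\mathcal K$ such that (\ref{eq:closed}) has solutions with $q([0,T])\subset\mathcal K$ and arbitrarily large initial speed.
\end{defn}

Suppose that a trapping manipulator has a GES observer of order $n$. Freeze it, fix $T$, and let $H=\max_{\mathcal K}\|h(0,q)\|_q$. Along the solutions in the definition,
\begin{equation}\label{eq:contradiction}
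\sigma(0)e^{-\mu T}-\bar GT-H\leq\|\vep(T)\|_{q(T)}\leq\Gamma e^{-\varrho T}\big(\sigma(0)+H\big).
\end{equation}
Letting $\sigma(0)\to\infty$ yields $e^{(\varrho-\mu)T}\leq\Gamma$. As $T$ is arbitrary, $\varrho\leq\mu$.

A simple geometric feature of $M$ is enough for trapping.

\begin{defn}
Let $n\geq2$, let an open subset of $\R^n$ carry smooth coordinates $(s,w)\in S^1\times\R^{n-1}$, and put $d=\|w\|^2$. The compact set $\mathcal N=\{d\leq1\}$ is a \emph{neck} of $M$ if every nonconstant free motion satisfies
\begin{equation}\label{eq:convex}
d=1,\quad\dot d=0\quad\Longrightarrow\quad\ddot d>0 .
\end{equation}
\end{defn}

Let $\mathcal N$ be a neck and let $G$ be given. We apply Wa\.zewski's retract method \cite{wazewski}. For $\sigma_0>1$, multiply the right-hand side of (\ref{eq:closed}) by a smooth factor $\chi(\sigma)\in[0,1]$ equal to $0$ for $\sigma\leq\sigma_0-1$ and to $1$ for $\sigma\geq\sigma_0$. In this modified system the speed cannot cross the level $\sigma_0-1$. At the tangencies in (\ref{eq:convex}), compactness and homogeneity show that the free part of $\ddot d$ is at least a positive constant times $\sigma^2$, while the forces contribute $O(1+\sigma)$. For all large $\sigma_0$, property (\ref{eq:convex}) therefore holds for the modified system at all speeds $\sigma\geq\sigma_0-1$.

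Fix $\bar\sigma>\sigma_0$. For each $w_0$ in the closed unit ball of $\R^{n-1}$, start the modified system at $(s,w)=(0,w_0)$ with $\dot w=0$, $\dot s>0$ and speed $\bar\sigma$. Suppose that all these solutions leave $\mathcal N$, and let $t_e(w_0)=\inf\{t\geq0:d(t)>1\}$. If $\|w_0\|=1$, then $t_e=0$ by (\ref{eq:convex}). If $\|w_0\|<1$, the first contact with the boundary is transversal, since a tangency would imply $d>1$ just before it. In both cases $d<1$ on $[0,t_e)$ and $d>1$ just after $t_e$, so $t_e$ is continuous. But then $w_0\mapsto w(t_e(w_0))$ retracts the ball onto its boundary, which is impossible.

Hence for each $\bar\sigma>\sigma_0$ some solution never leaves $\mathcal N$. The bounds (\ref{eq:speed}) hold for the modified system too. They show that this solution exists for all $t\geq0$ and that, for $\bar\sigma$ large, it has $\sigma\geq\sigma_0$ on any given interval $[0,T]$. There it solves (\ref{eq:closed}), so the manipulator is trapping.

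When $F=0$ more is true: some solution of (\ref{eq:closed}) stays in $\mathcal N$ with $\sigma\geq\sigma_0$ for all $t\geq0$. This is clear if one of the solutions just found never slows down to $\sigma_0$. Otherwise, for each $\bar\sigma$, stop the solution when its speed first equals $\sigma_0$. By (\ref{eq:speed}) the stopping time tends to infinity with $\bar\sigma$. Without friction (\ref{eq:closed}) is reversible. Running these pieces backwards gives solutions that start with speed $\sigma_0$ and remain in $\mathcal N$, with $\sigma\geq\sigma_0$, for longer and longer times. Their initial states lie in a compact set, and any accumulation point generates the required solution.

Apply this to the feedback of Proposition~\ref{prop:freeze}, with $\sigma_0\geq1+\max_{\mathcal N}\|h(0,q)\|_q$. We obtain a motion along which $\|\vep(t)\|_{q(t)}\geq1$ for all $t$, contradicting global convergence. Together with Theorem~\ref{thm:upper}, the arguments of this section establish our second main result.

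\begin{thm}\label{thm:lower}
Let Assumption~\ref{ass:model} hold, and consider observers in the sense of Definition~\ref{def:observer}.
\begin{itemize}
\item[(i)] No observer of order less than $n$ is globally convergent.
\item[(ii)] If the manipulator is trapping, and in particular if $M$ has a neck, then for every $\varrho>\mu$ the least order of a GES observer with rate $\varrho$ is $n+1$.
\item[(iii)] If $M$ has a neck and $F=0$, then the least order of a globally convergent observer is $n+1$.
\end{itemize}
\end{thm}

\begin{rem}
For every $n\geq2$, the inertia matrices with a neck form a set that is open in the $C^1$ topology and dense in the uniform topology. Openness follows from (\ref{eq:convex}) by compactness. For density, take any $M$ and coordinates $(s,w)$ on a tube around a circle. Replace $M$ by $e^{2u(d)}M$, where $u$ is smooth and supported near $d=1$. This preserves Assumption~\ref{ass:model}. By the formula for the Christoffel symbols, at a tangency $\ddot d$ increases by
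$$
u'(1)\,\|\dot q\|_q^2\ \nabla d^TM^{-1}\nabla d .
$$
So (\ref{eq:convex}) holds once $u'(1)$ is large, and $\sup|u|$ can still be arbitrarily small.
\end{rem}

\begin{rem}
The restriction to overshoots greater than one in Theorem~\ref{thm:upper} cannot be removed by adding states. For a trapping manipulator take $G=0$ and $T=1$. Along the trapped motions, $y$ and $\tau=g(y)$ are uniformly bounded. An observer of any order started at $\zeta=0$ thus stays in the unit ball for a time $t_1\in(0,1]$ independent of the speed. Arguing as in (\ref{eq:contradiction}) gives $\Gamma\geq e^{(\varrho-\mu)t_1}$, which exceeds one if $\varrho>\mu$.
\end{rem}

\section{Examples: serial arms}\label{sec:examples}
The inertia matrix of a serial arm does not depend on the first joint variable. We show that this symmetry saves the extra state when there are two joints, and that it need not do so when there are three.

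\subsection{Two joints}
Let $n=2$ and let $M=(m_{ij})$ depend on $q_2$ only, as for the two-link arm of \cite{cdl}. We use triangular coordinates of a known kind, see for instance \cite{mabrouk}:
$$
\xi_1=q_1+\int_0^{q_2}\frac{m_{12}}{m_{11}},\qquad
\xi_2=\int_0^{q_2}\sqrt{\frac{\det M}{m_{11}}} .
$$
Regard $\beta=1/m_{11}$ as a function of $\xi_2$, put $\Lambda_1=\beta$, $\Lambda_2=1$, and define $v$ by $\dot\xi_i=\Lambda_iv_i$. Then $\|\dot q\|_q^2=\beta v_1^2+v_2^2$, and Lagrange's equations read
$$
\dot v=\Phi(y,v,\tau):=\begin{bmatrix}0\\-\frac12\beta'v_1^2\end{bmatrix}-\tilde F(y)v+\Big(\frac{\partial q}{\partial\xi}\Big)^T(\tau-g(y)).
$$
The transformed friction matrix $\tilde F$ is bounded. So is $\beta'$, because $\dot M=C+C^T$.

Choose $\kappa>0$ with $|\beta'|\leq\kappa\beta/2$, and a constant $k_0>0$. Consider the observer
\begin{equation}\label{eq:two}
\hat v_i=k_0\sinh\big(z_i+\kappa\xi_i(y)\big),\qquad
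\dot z_i=\frac{\Phi_i(y,\hat v,\tau)}{\sqrt{k_0^2+\hat v_i^2}}-\kappa\Lambda_i\hat v_i,\qquad i=1,2,
\end{equation}
where $\hat x_2$ is obtained from $\hat v$ by the linear map that takes $v$ to $\dot q$. With $e=v-\hat v$ and $k_i=\kappa\Lambda_i\sqrt{k_0^2+\hat v_i^2}$, and omitting for the moment the term $-\tilde Fe$, we find
$$
\dot e_1=-k_1e_1,\qquad\dot e_2=-\tfrac12\beta'(2\hat v_1+e_1)e_1-k_2e_2 .
$$
Let $N=\|\vep\|_q=\sqrt{\beta e_1^2+e_2^2}$. Since $\dot\beta=\beta'(\hat v_2+e_2)$,
$$
N\dot N=\tfrac12\beta'\hat v_2e_1^2-\beta'\hat v_1e_1e_2-k_1\beta e_1^2-k_2e_2^2 .
$$
Put $\bar\beta=\sup\beta$ and
$$
U=\max\Big\{N,\sqrt{2\bar\beta}\,|e_1|\Big\}+|e_1| ,
$$
which lies between $N$ and a constant multiple of $N$. The choice of $\kappa$ gives $|\beta'\hat v_1|\leq k_1/2$ and $|\beta'\hat v_2|\leq\bar\beta k_2/2$. Where $N$ attains the maximum we have $\bar\beta e_1^2\leq N^2/2\leq e_2^2$, and hence $\dot N\leq\frac12k_1|e_1|-\frac38k_2N$. Elsewhere $\dot U=-k_1U$. The omitted friction term adds at most $LU$ to $\dot U$, with $L$ independent of $k_0$. Therefore, almost everywhere,
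$$
\dot U\leq-\Big(\tfrac38\min\{k_1,k_2\}-L\Big)U\leq-\Big(\tfrac38\kappa k_0\min\{1,\inf\beta\}-L\Big)U .
$$
In particular $\hat v$, and with it $z$, is bounded on bounded time intervals, so solutions exist for all $t\geq0$. Taking $k_0$ large and recalling Theorem~\ref{thm:lower}(i), we obtain the following.

\begin{prop}
Let Assumption~\ref{ass:model} hold with $n=2$ and $M$ independent of $q_1$. For every $\varrho>0$, the observer (\ref{eq:two}) with $k_0$ large enough is GES with rate $\varrho$. The least order of such an observer is two.
\end{prop}

\subsection{Three joints}
Consider a spherical wrist, whose joint variables $q=(\varphi,\theta,\psi)$ are Euler angles of its last link. This link has its center of mass at the wrist center and principal moments $1+4\delta$, $1$, $1$, where $\delta>0$ is small. The first link has moment $\delta^2$ about its axis, and for now the middle link is massless. Thus
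\begin{equation}\label{eq:wrist}
\|\dot q\|_q^2=\delta^2\dot\varphi^2+(1+4\delta)\omega_1^2+\omega_2^2+\omega_3^2,
\end{equation}
where, with $u=\dot\varphi\sin\theta$,
$$
\omega_1=u\sin\psi+\dot\theta\cos\psi,\quad
\omega_2=u\cos\psi-\dot\theta\sin\psi,\quad
\omega_3=\dot\psi+\dot\varphi\cos\theta .
$$
This $M$ is positive definite and periodic. We show that the wrist is trapping for any $F$ and $g$. The idea is that a fast motion bounces between the singular configurations $\theta=0$ and $\theta=\pi$. At each bounce $\varphi$ and $\psi$ turn, and the direction can be selected so as to cancel any drift.

\medskip\noindent{\it Step 1: one bounce of a free motion.}
Let $p_\varphi,p_\theta,p_\psi$ be the momenta. Consider free motions with unit speed and $p_\varphi=0$, and put $\ell=p_\psi/\delta=\omega_3/\delta$. Lagrange's equations give
\begin{equation}\label{eq:free}
\begin{gathered}
\dot\ell=4\omega_1\omega_2,\qquad\dot\psi=\delta\ell-\dot\varphi\cos\theta,\qquad p_\theta=\dot\theta+4\delta\omega_1\cos\psi,\\
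\dot p_\theta=\dot\varphi\cos\theta\,(u+4\delta\omega_1\sin\psi)-\delta\ell u,
\end{gathered}
\end{equation}
and the two first integrals are
\begin{equation}\label{eq:integrals}
\begin{gathered}
\delta^2\dot\varphi+\sin\theta\,(u+4\delta\omega_1\sin\psi)+\delta\ell\cos\theta=0,\\
\delta^2\dot\varphi^2+u^2+\dot\theta^2+4\delta\omega_1^2+\delta^2\ell^2=1 .
\end{gathered}
\end{equation}
We follow a motion that leaves $\theta=\pi/2$ with $\dot\theta<0$, for $\ell$ in a bounded range. Let $R$ be large and $\delta\leq R^{-2}$.

In the outer region $R\delta\leq\theta\leq\pi/2$, the quantity $\alpha=\delta/\sin\theta$ is $O(1/R)$. Equations (\ref{eq:integrals}) become
$$
\begin{gathered}
(1+\alpha^2)u+4\delta\omega_1\sin\psi+\alpha\ell\cos\theta=0,\\
(1+\alpha^2)u^2+\dot\theta^2+4\delta\omega_1^2+\delta^2\ell^2=1,
\end{gathered}
$$
with $\delta=\alpha\sin\theta$. By the implicit function theorem, their two solutions $(u,\dot\theta)$ are smooth in $(\alpha,\theta,\psi,\ell)$, with $u=O(\alpha)$ and $\dot\theta=\pm1+O(\alpha)$. By (\ref{eq:free}), the quantities
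$$
\frac{d\varphi}{d\theta},\qquad\frac{d\psi}{d\theta},\qquad\frac{d\ell}{d\theta}\pm2\sin2\psi
$$
are then $O(\delta/\sin^2\theta)$, together with their derivatives in $(\psi,\ell)$. The integral of $\delta/\sin^2\theta$ over the region is at most $1/R$. Apply Gronwall's inequality to these equations and to their variational equations. It shows that the map across the outer region, in either direction, is $O(1/R)$-close in $C^1$ to
\begin{equation}\label{eq:outer}
(\varphi,\psi,\ell)\mapsto(\varphi,\psi,\ell-\pi\sin2\psi).
\end{equation}

In the inner region put $\theta=\delta r$, and let a prime denote differentiation with respect to $t/\delta$. Then $u=\varphi'\sin(\delta r)/\delta$. The first equation of (\ref{eq:integrals}), divided by $\delta$, and the formula for $p_\theta$ determine $\varphi'$ and $r'$ as smooth functions of $(\delta,r,p_\theta,\psi,\ell)$, also at $\delta=0$. The rescaled system is therefore smooth in $\delta$, and at $\delta=0$ it reads
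$$
\ell'=0,\qquad\psi'=-\varphi'=\frac{\ell}{1+r^2},\qquad r''=\frac{r\ell^2}{(1+r^2)^2},\qquad r'^2+\frac{\ell^2}{1+r^2}=1 .
$$
For $1<|\ell|<R$, a solution entering at $r=R$ turns at $r=\sqrt{\ell^2-1}$ and returns transversally to $r=R$. Meanwhile $\psi$ and $-\varphi$ change by
$$
2\int_{\sqrt{\ell^2-1}}^{R}\frac{\ell\,dr}{\sqrt{(1+r^2)(1+r^2-\ell^2)}} .
$$
For fixed $R$, the true inner map converges to this one in $C^1$ as $\delta\to0$. The integral beyond $R$ is $O(1/R)$, as is its derivative in $\ell$. The substitution $1+r^2=\ell^2/\sin^2x$ gives the value for $R=\infty$:
$$
\Theta(\ell)=\int_0^\pi\frac{\ell\,dx}{\sqrt{\ell^2-\sin^2x}} .
$$
The function $\Theta$ is odd. On $(1,\infty)$ it is decreasing and greater than $\pi$, and both $\Theta$ and $-d\Theta/d\ell$ tend to $+\infty$ as $\ell\downarrow1$.

On the section $\theta=\pi/2$ we replace $\ell$ by $b=\ell-\pi\sin2\psi$. Compose the outer, inner and outer maps, and let first $\delta\to0$ and then $R\to\infty$. In view of (\ref{eq:outer}), the next crossing of the section is given by
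\begin{equation}\label{eq:map}
\begin{gathered}
\psi^+=\psi+\Theta(b)+E_1,\qquad\varphi^+=\varphi\mp\Theta(b)+E_2,\\
b^+=b-2\pi\sin2\psi^++E_3,
\end{gathered}
\end{equation}
where $E_i\to0$ in $C^1$ as $\delta\to0$, uniformly for $b$ in compact subsets of $\{|b|>1\}$. The upper sign applies to departures with $\dot\theta<0$. The lower sign applies to departures with $\dot\theta>0$, by the symmetry $(\varphi,\theta,\psi)\mapsto(-\varphi,\pi-\theta,\psi)$ of (\ref{eq:wrist}). Each bounce reverses the sign of $\dot\theta$, and its length tends to $\pi$.

\medskip\noindent{\it Step 2: fast forced motions.}
Choose $1<b_1<b_2<2$ such that
$$
D(b):=-\frac{d\Theta}{db}\geq10\ \text{ for }b_1\leq|b|\leq b_2,\qquad\Theta(b_1)-\Theta(b_2)\geq2\pi,
$$
and set $B=2\Theta(b_1)+10$. Fix $\delta$ so small that, for $b_1\leq|b|\leq b_2$, each $E_i$ and each of its three partial derivatives is at most $1/6$ in modulus, and each bounce has length greater than $2$.

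For a general solution of (\ref{eq:closed}) put $\ell=p_\psi/(\delta\sigma)$, $P=p_\varphi/\sigma$ and $Y=(P,\log\sigma)$. For small $|P|$, a state on the section is described by $(\varphi,\psi,b,Y)$ and the sign of $\dot\theta$. Call \emph{strand} a $C^1$ curve of such states, with a fixed sign of $\dot\theta$, parametrized by $b\in[-2,2]$ and satisfying
$$
|d\varphi/db|\leq1,\qquad|d\psi/db|\leq1,\qquad\|dY/db\|\leq\nu ,
$$
where $\nu>0$ is fixed next. We continue to define $E_i$ by (\ref{eq:map}), and we only consider departures with
\begin{equation}\label{eq:range}
b_1\leq|b|\leq b_2,\qquad|\psi+\varphi|,\ |\psi-\varphi|\leq B+2,\qquad|P|\leq P_0 .
\end{equation}
For free motions $Y^+=Y$, and the $E_i$ are smooth in $P$ and independent of $\sigma$. We can thus fix $P_0,\nu>0$ so small that $|E_i|\leq3/4$ and $|dE_i/db|\leq3/4$ along strands. Fix also a compact set $\mathcal K$ containing all these free bounces in its interior.

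Now let $G$ be given. Write (\ref{eq:closed}) in the variables $(q,\dot q/\sigma,\log\sigma)$, with arc length as independent variable. The forces enter only through $\sigma^{-2}G(q)-\sigma^{-1}F(\dot q/\sigma)$, which is $O(1/\sigma)$ in $C^1$ over $\mathcal K$. Transversal return maps depend continuously on the vector field in the $C^1$ topology. Hence there is $\sigma_0$ such that forced bounces starting in (\ref{eq:range}) with $\sigma\geq\sigma_0$ stay in $\mathcal K$, have length at least $1$, and satisfy along strands
\begin{equation}\label{eq:errors}
|E_i|\leq1,\qquad|dE_i/db|\leq1,\qquad\|dY^+/db\|\leq2\nu .
\end{equation}

\medskip\noindent{\it Step 3: cancelling the drift.}
The selection that follows is of the type used for blenders in \cite{bonatti}. Take a strand on which (\ref{eq:errors}) holds, and restrict it to either $[b_1,b_2]$ or $[-b_2,-b_1]$. We claim that its image contains a strand. By (\ref{eq:map}),
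$$
D-2\leq-\frac{d\psi^+}{db}\leq D+2,\qquad\Big|\frac{d\varphi^+}{db}\Big|\leq D+2 .
$$
Since $D-2\geq0.8D$, the angle $\psi^+$ sweeps monotonically a range of length at least $1.6\pi>4\pi/3$. On some subinterval it therefore sweeps exactly $[j\pi-\pi/6,\,j\pi+\pi/6]$, for an integer $j$. There $\cos2\psi^+\geq1/2$, so
$$
|db^+/db|\geq2\pi(D-2)-2\geq2(D+2).
$$
At the two ends of the subinterval, $b^+$ has opposite signs and modulus at least $\pi\sqrt3-3>2$. Hence $b^+$ covers $[-2,2]$ monotonically. The slopes of $\varphi^+$ and $\psi^+$ with respect to $b^+$ are at most $1/2$, and that of $Y^+$ is at most $\nu$. The claim follows.

With signs as in (\ref{eq:map}), call $\psi\mp\varphi$ the \emph{active} variable and $\psi\pm\varphi$ the \emph{passive} one. A bounce changes the active variable by $2\Theta(b)$, up to an error of at most $2$, and the passive one by at most $2$. The two then exchange roles. We maintain on the whole strand the bounds
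\begin{equation}\label{eq:invariant}
|\text{active}|\leq B+2,\qquad|\text{passive}|\leq B .
\end{equation}
The active variable varies by at most $8$ along a strand. If it is nonnegative at $b=0$, we select $[-b_2,-b_1]$. Its new values then lie between $-8-2\Theta(b_1)-2=-B$ and $B+2-2\pi+2<B$. If it is negative at $b=0$, we select $[b_1,b_2]$ and argue symmetrically. The passive variable ends with modulus at most $B+2$. After the exchange of roles, the new strand again satisfies (\ref{eq:invariant}).

\medskip\noindent{\it Step 4: duration.}
Fix $T>0$ and start from the strand $\varphi=\psi=P=0$, $\sigma=\bar\sigma$, $\dot\theta<0$. Since $M$ does not depend on $\varphi$,
$$
\frac{d}{dt}\big(p_\varphi+(Fq)_1\big)=G_1(q).
$$
As long as a solution has remained in $\mathcal K$ and $t\leq T$, the momentum $p_\varphi$ is thus bounded independently of $\bar\sigma$. By (\ref{eq:speed}), for large $\bar\sigma$ such a solution has $\sigma\geq\sigma_0$ and $|P|\leq P_0$. Step 3 can therefore be repeated as long as every solution reaches the current strand by time $T$. Each bounce has length at least $1$, so by (\ref{eq:speed}) at most $T(\bar\sigma+\bar GT)$ bounces fit in $[0,T]$. At some stage, then, a solution reaches the current strand after time $T$, and it has stayed in $\mathcal K$ throughout $[0,T]$. The wrist is trapping.

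Steps 2--4 use only the independence of $M$ from $\varphi$ and $C^1$ estimates, with room to spare, for the free return map on a compact set. These survive every $C^2$-small change of $M$ that is independent of $\varphi$. In particular they survive small changes of the geometric and inertial parameters of the links, including a positive mass for the middle link. With Theorem~\ref{thm:lower}(ii), this proves the last statement of the paper.

\begin{prop}
For every sufficiently small $\delta>0$, the wrist (\ref{eq:wrist}) is trapping, and so is every serial arm with three revolute joints whose link parameters are sufficiently close to those of the wrist. For these arms, with any $g$ and $F$ as in Assumption~\ref{ass:model} and any $\varrho>\mu$, the least order of a GES observer with rate $\varrho$, in the sense of Definition~\ref{def:observer}, is four.
\end{prop}

\section{Conclusions and discussion}\label{sec:conclusions}
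One scalar gain equation makes the observer of \cite{cdl} globally exponentially stable, with no speed bound, any rate and any overshoot greater than one. For each $n\geq2$, no design in the sense of Definition~\ref{def:observer} that covers the same class of manipulators can use fewer states, even if only convergence is requested.

The lower bounds rely on that definition: the observer is time-invariant, it is defined for all values of its state and of the measurements, and it must work for all motions. They do not address hybrid or time-varying observers, observers whose state must be kept in a region depending on the measurement, or motions with a speed bound. Measurement noise has not been analyzed. It enters the estimate (\ref{eq:observer}) multiplied by $k$, and a small overshoot calls for fast gain dynamics. A complete description of the serial arms for which $n$ states suffice also remains open.

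\end{document}
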